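# A Short Proof of the Identifiability Conditions for Source Separation with Side Information Based on Gaussian Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sabetsarvestani, Renna, Kiraly and Rodrigues determined, to within one measurement, when two independent Gaussian mixture sources can be recovered in the low-noise limit from side information and rotationally invariant random measurements of their sum. We give a short, self-contained proof of their necessary and sufficient conditions. As in their work, the means are arbitrary, and the sufficient condition for mixtures assumes randomly drawn covariance ranges, which we take to be independent and to have densities.

The proof rests on one criterion. The minimum mean-squared error vanishes with the noise if and only if the measurement map is one-to-one on the support of each component and sends different supports to different images. Both requirements are checked by counting dimensions. The criterion also yields an exact condition for an arbitrary fixed pair of mixtures, which closes the one-measurement gap.

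## I. INTRODUCTION

Source separation with side information is the recovery of two signals from measurements of their sum, when a correlated companion of each signal is also observed. It arises in art investigation, where the X-ray of a double-sided panel superimposes two paintings that can be photographed separately [1], [2].

For signals that follow a Gaussian mixture model (GMM), the basic guarantees are Theorems 1–3 of [1]. They concern the *innovations*, the parts of the sources that the side information does not predict. For the minimum mean-squared error (MMSE) to vanish with the noise, every pair of components must have innovation subspaces that intersect trivially, and the number of measurements must be at least the sum of their dimensions. One further measurement suffices when the covariance ranges are drawn at random.

The proof in [1], the only one we know for this model, has three parts:

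- *A rank formula*, obtained from Schur complements and a generalized singular value decomposition.
- *A Gaussian analysis*, which reduces the problem to one without side information.
- *A classification analysis*, which controls the error of a maximum a posteriori (MAP) classifier followed by a Wiener filter. It distinguishes cases according to ranks and continues in supplementary material.

We replace these with two observations:

- First, the MMSE tends to zero exactly when the noiseless measurements determine the signal almost surely. This depends only on the supports of the components, so no likelihood, filter or error probability has to be computed.
- Second, once the side information is fixed, each support becomes a translate of the product of two innovation subspaces. The thresholds can be read off from this product.

### A. Contributions

1) We characterize reliable separation for any fixed measurement matrix (Lemma 1).
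2) For a full-rank, rotationally invariant matrix, we deduce the three theorems of [1]. Only the third uses random covariance ranges (Assumption 1).
3) For the same matrices, we give an exact condition that needs no assumption on the ranges (Theorem 4).

### B. Organization

Section II discusses earlier work and Section III sets out the model. The results are stated in Section IV and illustrated in Section V, and Section VI concludes. Appendices A–D contain the whole proof of the theorems of [1]. Appendix E proves Theorem 4.

### C. Notation

We write $\mathrm{Im}$, $\mathrm{Null}$ and $(\cdot)^\dagger$ for the range, null space and pseudoinverse of a matrix. A *flat* is an affine subspace. Densities and null sets on a flat refer to its own Lebesgue measure, which is a unit mass if the flat is a point. Densities on a Grassmann manifold refer to the uniform measure.

## II. RELATED WORK

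### A. Low-Noise Recovery of GMM Signals

Renna, Calderbank, Carin and Rodrigues [3] located the threshold for a single GMM signal to within one measurement. They introduced the classify-and-reconstruct analysis used in [1], drawing on the classification bounds of [4]. Side information was added in [5], and the zero-mean separation problem was treated in [6]. Theorems 1–3 below are due to [1], and only their proofs are new.

### B. Noiseless Recovery and Continuity of the MMSE

Our ingredients have precedents. Sampling from unions of subspaces is studied by Lu and Do [7] and by Blumensath and Davies [8]. The principle that one generic measurement beyond the dimension identifies almost every signal appears in [8]–[11], and Stotz *et al.* [12] develop it for signal separation. Appendix E uses the linear case of this principle. The decoder in Appendix A is the familiar rule of choosing the sparsest explanation of the data.

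These results do not apply directly here. Both sources pass through the same matrix, so the overall measurement map is not generic, and Example 1 shows that dimensions alone do not decide recovery.

The passage from vanishing noise to zero noise is an instance of MMSE continuity, studied by Wu and Verdú [13] and by Domanovitz and Khina [14, Theorem III.2]. We prove the case we need by the standard approximation argument. No result from these papers is assumed below.

## III. SOURCE SEPARATION MODEL

The sources are $x_1,x_2\in\mathbb R^{n_x}$ and the side information signals are $y_1\in\mathbb R^{n_{y_1}}$ and $y_2\in\mathbb R^{n_{y_2}}$. The pairs $(x_1,y_1)$ and $(x_2,y_2)$ are independent GMMs with labels $i\in\{1,\dots,\alpha\}$ and $j\in\{1,\dots,\beta\}$. Every label has positive probability, the means are arbitrary, and the covariances may be singular.

With $s=(x_1,x_2,y_1,y_2)$, the decoder observes

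$$
w=\Phi_0s+\sigma n_0,\qquad \Phi_0s=\big(\Phi(x_1+x_2),\,y_1,\,y_2\big),\tag{1}
$$

where $n_0$ is standard Gaussian and independent of $s$.

The matrix $\Phi\in\mathbb R^{m\times n_x}$, with $m<n_x$, is independent of the signals and the noise. It has rank $m$ almost surely, and $\Phi Q$ has the same law as $\Phi$ for every orthogonal $Q$.

The decoder knows $\Phi$ and the GMM parameters, and expectations are taken with these held fixed. With $x=(x_1,x_2)$, separation is called *reliable* if

$$
\lim_{\sigma\to0}\mathbb E\,\big\|x-\mathbb E[x\mid w]\big\|^2=0.\tag{2}
$$

## IV. IDENTIFIABILITY CONDITIONS

Consider one component of either source, with indices omitted, and write

$$
\bar\Sigma=\begin{bmatrix}\Sigma_x&\Sigma_{xy}\\ \Sigma_{yx}&\Sigma_y\end{bmatrix},
\qquad
\Sigma_{x|y}=\Sigma_x-\Sigma_{xy}\Sigma_y^\dagger\Sigma_{yx}
$$

for its covariance and conditional covariance. It has three associated subspaces:

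- the *joint range* $R=\mathrm{Im}\,\bar\Sigma$;
- the *innovation range* $V=\mathrm{Im}\,\Sigma_{x|y}$;
- the *side information range* $Y=\mathrm{Im}\,\Sigma_y$.

Given the label pair $k=(i,j)$, the covariance of $s$ has range $S^{(k)}=R_1^{(i)}\times R_2^{(j)}$, up to the order of coordinates. The vector $s$ then has a positive density on the flat $A^{(k)}$ obtained by translating $S^{(k)}$ by the mean. Define

$$
d^{(k)}=\dim S^{(k)}-\dim Y_1^{(i)}-\dim Y_2^{(j)},
\qquad
\mathcal D^{(k)}=\dim\big(V_1^{(i)}\cap V_2^{(j)}\big).
$$

In the notation of [1], these are $r_{xy}^{(ij)}-r_{y_1}^{(i)}-r_{y_2}^{(j)}$ and $\mathcal D_{x|y}^{(ij)}$.

All the theorems follow from the next criterion.

**Lemma 1.** For any fixed matrix $\Phi$, separation is reliable if and only if both of the following hold:

- (a) $\Phi_0$ is one-to-one on every $A^{(k)}$;
- (b) $\Phi_0A^{(k)}=\Phi_0A^{(\ell)}$ implies $A^{(k)}=A^{(\ell)}$.

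*Proof.* See Appendix A. □

To check the criterion we need two standard facts.

**Lemma 2.**

1) For $k=(i,j)$, the vectors of $S^{(k)}$ with $y_1=0$ and $y_2=0$ form the subspace $V_1^{(i)}\times V_2^{(j)}\times\{0\}\times\{0\}$, whose dimension is $d^{(k)}$.
2) For each fixed subspace $W\subseteq\mathbb R^{n_x}$, almost surely $\dim\Phi W=\min\{m,\dim W\}$.

*Proof.* See Appendix B. □

### A. Gaussian Signals

**Theorem 1** ([1, Theorem 1]). Let $\alpha=\beta=1$. With probability one, separation is reliable if and only if $m\ge d$ and $\mathcal D=0$.

*Proof.* See Appendix C. □

### B. GMM Signals

**Theorem 2** ([1, Theorem 2]). With probability one, reliable separation implies

$$
m\ge d^{(k)}\quad\text{and}\quad\mathcal D^{(k)}=0\qquad\text{for all }k.\tag{3}
$$

*Proof.* See Appendix C. □

Section IV of [1] has the standing hypothesis that the covariance ranges follow continuous distributions on Grassmann manifolds. We state it as follows.

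**Assumption 1.** The covariance matrices of the $\alpha+\beta$ components are drawn independently of one another and of $\Phi$. For each component, at least one of $R$, $V$, $Y$ has a density on a Grassmann manifold of nonzero proper subspaces.

**Theorem 3** ([1, Theorem 3]). Under Assumption 1, with probability one, separation is reliable whenever

$$
m> d^{(k)}\quad\text{and}\quad\mathcal D^{(k)}=0\qquad\text{for all }k.\tag{4}
$$

*Proof.* See Appendix D. □

**Remark 1.** The hypothesis is worded informally in [1]. It is introduced alongside the blocks of $\bar\Sigma$ and then applied to the innovation ranges. We read "continuous" as having a density and the draws as independent, and we allow any one of the three ranges to carry the randomness. Section V shows that some such hypothesis is needed. The next result does not depend on how it is read.

### C. The Exact Condition

Given the label pair $k$, let $C^{(k)}$ be the support of $(x_1+x_2,y_1,y_2)$ and let $B^{(k)}$ be the support of $(y_1,y_2)$. Both are flats that do not depend on $\Phi$.

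**Theorem 4.** Fix any two GMMs. With probability one, separation is reliable if and only if (3) holds and all $k,\ell$ with $A^{(k)}\ne A^{(\ell)}$ satisfy:

- (i) $C^{(k)}\neq C^{(\ell)}$;
- (ii) if $d^{(k)}=d^{(\ell)}=m$, then $B^{(k)}\ne B^{(\ell)}$.

*Proof.* See Appendix E. □

**Remark 2.** Under (4), condition (ii) is vacuous. Hence (i) is the weakest hypothesis that can replace Assumption 1 in Theorem 3. It holds, in particular, if the subspaces $V_1^{(i)}+V_2^{(j)}$ differ between label pairs, which is the property that [1, Appendix D] derives from its hypothesis. Condition (ii) identifies when the extra measurement is needed.

## V. EXAMPLES

**Example 1 (dimensions alone do not suffice).** Let $n_x=4$, $m=3$ and $y_1=y_2=0$, and let $e_1,e_2$ be coordinate vectors. Let $x_1$ be an equal mixture of standard Gaussians on the lines $\mathbb Re_1$ and $\mathbb Re_2$. Let $x_2$ be standard Gaussian on $\mathbb R(e_1+e_2)$.

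Both label pairs have $d=2$ and $\mathcal D=0$, so (4) holds. Their supports differ, but in both cases $x_1+x_2$ fills the plane spanned by $e_1$ and $e_2$. Thus (b) fails for every $\Phi$.

**Example 2 (degenerate Grassmann manifolds).** In Example 1, take instead independent standard Gaussian vectors $y_1,y_2\in\mathbb R^4$, and add $y_1$ to $x_1$ and $y_2$ to $x_2$. The innovations are unchanged and (b) still fails. Now every block $\Sigma_x$, $\Sigma_y$, $\Sigma_{xy}$ is invertible, so a hypothesis on the ranges of these blocks alone would be empty.

Similarly, without side information, let $x_1$ and $x_2$ each be uniform on $\{0,e_1\}$. All ranges are zero and the sum $e_1$ is ambiguous. These cases explain the words "nonzero proper" in Assumption 1.

**Example 3 (no extra measurement).** The experiment in [1, Fig. 1] has $d^{(k)}=4$ for all $k$ and shows reliable separation at $m=4$, which Theorem 3 does not cover. When $\mathcal D^{(k)}=0$ for all $k$ and the components of each source have distinct side information ranges, the flats $B^{(k)}$ are distinct. Then (i) and (ii) hold, and Theorem 4 gives the threshold $m=4$.

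## VI. CONCLUSION

Whether separation is reliable depends only on the supports of the mixture components and their images. This gave:

1) a short proof of the conditions of [1], with Assumption 1 used only for sufficiency in the GMM case;
2) an exact condition for any fixed pair of GMMs under full-rank, rotationally invariant measurements.

Like the theorems of [1], these results concern the limit of the MMSE and do not give its rate of decay.

## APPENDIX A
## PROOF OF LEMMA 1

Put $t=\Phi_0s$ and $M(\sigma)=\mathbb E\|s-\mathbb E[s\mid w]\|^2$. The last two blocks of $w$ estimate $(y_1,y_2)$ with mean-squared error $\sigma^2(n_{y_1}+n_{y_2})$. Therefore (2) is equivalent to $M(\sigma)\to0$.

*Sufficiency.* Assume (a) and (b). Among the flats $\Phi_0A^{(\ell)}$ containing $t$, choose one of least dimension, breaking ties in a fixed order. Let $g(t)$ be the unique preimage of $t$ in that $A^{(\ell)}$. Set $g=0$ outside these flats, so that $g$ is a Borel function.

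Given the label pair $k$, the vector $t$ has a density on $\Phi_0A^{(k)}$. A different flat of no greater dimension meets $\Phi_0A^{(k)}$ in a null set. So the chosen flat is almost surely $\Phi_0A^{(k)}$, and (a) and (b) give $g(t)=s$ almost surely.

Bounded continuous functions are dense in $L^2$ of the law of $t$. For $\varepsilon>0$, choose such a function $h$ with $\mathbb E\|s-h(t)\|^2<\varepsilon$. By dominated convergence,

$$
\limsup_{\sigma\to0}M(\sigma)\le\lim_{\sigma\to0}\mathbb E\|s-h(t+\sigma n_0)\|^2<\varepsilon .
$$

*Necessity.* Let $g(t)=\mathbb E[s\mid t]$. Since $w$ is a function of $(t,n_0)$ and $n_0$ is independent of $s$, we have $M(\sigma)\ge\mathbb E\|s-g(t)\|^2$. If $M(\sigma)\to0$, the set

$$
Z=\{s:\ g(\Phi_0s)=s\}
$$

therefore has probability one, and hence has full measure in every $A^{(k)}$. By its definition, $\Phi_0$ is one-to-one on $Z$.

Let $\tau:A^{(k)}\to A^{(\ell)}$ be an affine bijection with $\Phi_0\circ\tau=\Phi_0$. For almost every $s\in A^{(k)}$, both $s$ and $\tau(s)$ lie in $Z$, so they are equal. Thus $\tau$ is the identity.

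Taking $\tau$ to be the translation of $A^{(k)}$ by a vector of $S^{(k)}\cap\mathrm{Null}\,\Phi_0$ proves (a). If $\Phi_0A^{(k)}=\Phi_0A^{(\ell)}$, taking $\tau=(\Phi_0|_{A^{(\ell)}})^{-1}\circ\Phi_0$ then proves (b). □

## APPENDIX B
## PROOF OF LEMMA 2

1\) Consider one component $(x,y)$ of either source. Since $\mathrm{Null}\,\Sigma_y\subseteq\mathrm{Null}\,\Sigma_{xy}$, the residual $x-\Sigma_{xy}\Sigma_y^\dagger y$ is uncorrelated with $y$ and has covariance $\Sigma_{x|y}$. The invertible map

$$
(x,y)\mapsto(x-\Sigma_{xy}\Sigma_y^\dagger y,\ y)
$$

therefore takes $R$ onto $V\times Y$. It preserves $y$ and fixes every vector with $y=0$. Hence $R\cap\{y=0\}=V\times\{0\}$ and $\dim V=\dim R-\dim Y$. Now take the product over the two sources.

2\) By rotational invariance, we may replace $W$ with a uniformly random subspace of the same dimension, independent of $\Phi$. Realize it as the column space of a standard Gaussian matrix $G$ of size $n_x\times\dim W$. Given $\Phi$, the columns of $\Phi G$ are independent nondegenerate Gaussian vectors in $\mathbb R^m$. So $\Phi G$ has full rank almost surely. □

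## APPENDIX C
## PROOF OF THEOREMS 1 AND 2

Fix $k$ and omit superscripts. Every vector of $\mathrm{Null}\,\Phi_0$ has $y_1=0$ and $y_2=0$. By Lemma 2, $\Phi_0$ is therefore one-to-one on $A$ exactly when the map $(z_1,z_2)\mapsto\Phi(z_1+z_2)$ is one-to-one on the $d$-dimensional space $V_1\times V_2$. The rank of this map is almost surely

$$
\dim\Phi(V_1+V_2)=\min\{m,\ d-\mathcal D\},
$$

which equals $d$ if and only if $m\ge d$ and $\mathcal D=0$.

Thus, almost surely, **(a) is equivalent to (3)**. Lemma 1 now gives Theorem 2. It also gives Theorem 1, because (b) is automatic when there is only one label pair. □

## APPENDIX D
## PROOF OF THEOREM 3

By Appendix C, (4) implies (a) almost surely. To obtain (b), take distinct label pairs $k=(i,j)$ and $\ell=(i',j')$. We show that the event

$$
d^{(\ell)}<m\quad\text{and}\quad\Phi_0A^{(k)}=\Phi_0A^{(\ell)}\tag{5}
$$

has probability zero. By the symmetry between the sources, assume $i\ne i'$.

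Condition on $\Phi$ and on all covariances except that of component $i$ of the first source. This fixes $d^{(\ell)}$, which we may suppose is less than $m$. It also fixes the subspaces

$$
U=\{(x_1,y_1):(\Phi x_1,y_1,0)\in\Phi_0S^{(\ell)}\},
\qquad
U_0=\{x_1:(x_1,0)\in U\}.
$$

By Lemma 2, $\Phi U_0\subseteq\Phi\big(V_1^{(i')}+V_2^{(j')}\big)$, which has dimension at most $d^{(\ell)}<m$. Since $\Phi$ is onto $\mathbb R^m$, the subspace $U_0$ is proper, and hence so is $U$.

Equal flats have equal direction spaces. So (5) gives $\Phi_0S^{(k)}=\Phi_0S^{(\ell)}$, which implies all three of

$$
R_1^{(i)}\subseteq U,\qquad V_1^{(i)}\subseteq U_0,\qquad Y_1^{(i)}=Y_1^{(i')}.
$$

The right-hand sides are fixed by the conditioning. A nonzero proper subspace with a density has probability zero of lying in a given proper subspace, and hence also of equaling a given subspace. By Assumption 1, one of the three relations therefore has probability zero.

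There are finitely many pairs $k,\ell$, so almost surely (4) implies (b). Lemma 1 completes the proof. □

## APPENDIX E
## PROOF OF THEOREM 4

By Lemma 1 and Appendix C, we may assume (3) and (a). It remains to show that (b) is almost surely equivalent to (i) and (ii).

Write $y=(y_1,y_2)$. The flat $\Phi_0A^{(k)}$ is the image of $C^{(k)}$ under $(u,y)\mapsto(\Phi u,y)$, and both flats project onto $B^{(k)}$. By Lemma 2, the slice $\{u:(u,y)\in C^{(k)}\}$ over each $y\in B^{(k)}$ is a translate of $V_1^{(i)}+V_2^{(j)}$. By (a), this slice and its image under $\Phi$ both have dimension $d^{(k)}$.

Let $A^{(k)}\neq A^{(\ell)}$. If (i) fails, then $\Phi_0A^{(k)}=\Phi_0A^{(\ell)}$. If (ii) fails, both images equal $\mathbb R^m\times B^{(k)}$. In either case (b) fails.

Conversely, assume (i) and (ii). If $B^{(k)}\ne B^{(\ell)}$ or $d^{(k)}\ne d^{(\ell)}$, the images differ in their projections or in the dimension of their slices.

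Otherwise, (ii) gives $d^{(k)}=d^{(\ell)}<m$. By (i), after exchanging $k$ and $\ell$ if necessary, we can fix a point $(u,y)\in C^{(k)}\setminus C^{(\ell)}$ that does not depend on $\Phi$. Let $F$ be the slice of $C^{(\ell)}$ over $y$. The flat $F-u$ misses the origin and spans a subspace of dimension $d^{(\ell)}+1\le m$. By Lemma 2, $\Phi$ is almost surely one-to-one on that subspace, so $\Phi u\notin\Phi F$. Hence $(\Phi u,y)$ lies in $\Phi_0A^{(k)}$ but not in $\Phi_0A^{(\ell)}$, which proves (b). □

## REFERENCES

[1] Z. Sabetsarvestani, F. Renna, F. Kiraly, and M. Rodrigues, "Source separation with side information based on Gaussian mixture models with application in art investigation," *IEEE Trans. Signal Process.*, vol. 68, 2020, doi:10.1109/TSP.2020.2964195.

[2] N. Deligiannis, J. F. C. Mota, B. Cornelis, M. R. D. Rodrigues, and I. Daubechies, "Multi-modal dictionary learning for image separation with application in art investigation," *IEEE Trans. Image Process.*, vol. 26, no. 2, pp. 751–764, 2017.

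[3] F. Renna, R. Calderbank, L. Carin, and M. R. D. Rodrigues, "Reconstruction of signals drawn from a Gaussian mixture via noisy compressive measurements," *IEEE Trans. Signal Process.*, vol. 62, no. 9, pp. 2265–2277, 2014.

[4] H. Reboredo, F. Renna, R. Calderbank, and M. R. D. Rodrigues, "Compressive classification of a mixture of Gaussians: Analysis, designs and geometrical interpretation," arXiv:1401.6962, 2014.

[5] F. Renna, L. Wang, X. Yuan, J. Yang, G. Reeves, R. Calderbank, L. Carin, and M. R. D. Rodrigues, "Classification and reconstruction of high-dimensional signals from low-dimensional features in the presence of side information," *IEEE Trans. Inf. Theory*, vol. 62, no. 11, pp. 6459–6492, 2016.

[6] Z. Sabetsarvestani, F. Renna, F. Kiraly, and M. R. D. Rodrigues, "Source separation in the presence of side information: Necessary and sufficient conditions for reliable de-mixing," in *Proc. IEEE GlobalSIP*, 2018, pp. 351–355.

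[7] Y. M. Lu and M. N. Do, "Sampling signals from a union of subspaces," *IEEE Signal Process. Mag.*, vol. 25, no. 2, 2008.

[8] T. Blumensath and M. E. Davies, "Sampling theorems for signals from the union of finite-dimensional linear subspaces," *IEEE Trans. Inf. Theory*, vol. 55, no. 4, 2009.

[9] Y. Wu and S. Verdú, "Rényi information dimension: Fundamental limits of almost lossless analog compression," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[10] F. J. Király and L. Theran, "Coherence and sufficient sampling densities for reconstruction in compressed sensing," arXiv:1302.2767, 2013.

[11] G. Alberti, H. Bölcskei, C. De Lellis, G. Koliander, and E. Riegler, "Lossless analog compression," arXiv:1803.06887, 2018.

[12] D. Stotz, E. Riegler, E. Agustsson, and H. Bölcskei, "Almost lossless analog signal separation and probabilistic uncertainty relations," arXiv:1512.01017, 2015.

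[13] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

[14] E. Domanovitz and A. Khina, "Markovian continuity of the MMSE," arXiv:2504.14659, 2025.
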